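# How Small Must Weight Decay Be? A Sharp Threshold for Grokking as Riemannian Norm Minimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boursier, Pesme and Dragomir proved that, as the weight decay $\lambda$ tends to zero, gradient flow first fits the data and then follows the Riemannian gradient flow of the $\ell_2$-norm on the interpolation manifold $\mathcal M$. They left open how small $\lambda$ must be. We answer in terms of $\eta$, the smallest non-zero Hessian eigenvalue on $\mathcal M$. The two timescales separate as soon as $\lambda\ll\eta$, but the Riemannian description holds uniformly over smooth losses if and only if $\lambda\ll\eta^{3/2}$. Below this threshold we prove a dimension-free error bound. Above it we determine all possible slow dynamics: they are exactly the curves on $\mathcal M$ that satisfy the energy inequality. In particular, every smooth path along which the norm decreases can occur. Finally, the first phase can end at the wrong point unless $\lambda$ is exponentially small in $\eta^{-1/2}$.

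## 1 Introduction

Neural networks often generalise long after they have fitted their training data, a behaviour called *grokking* (Power et al., 2022). Boursier, Pesme and Dragomir (2025), henceforth BPD, explain it by a theorem on the flow $\dot w=-\nabla F(w)-\lambda w$. As $\lambda\to0$, the weights follow the unregularised flow to a manifold $\mathcal M$ of minimisers. They then perform steepest descent of the norm along $\mathcal M$, on the timescale $1/\lambda$. This second phase depends on the loss only through the set $\mathcal M$.

Training uses a fixed $\lambda$. BPD leave that case open and offer a heuristic: the picture should apply once fitting is over before weight decay takes effect. If the non-zero Hessian eigenvalues on $\mathcal M$ are at least $\eta$, this suggests the condition $\lambda\ll\eta$. In least squares, $\eta$ is the smallest non-zero eigenvalue of the tangent kernel, which can be very small.

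In this paper, we show that separation of timescales is not enough, and we find the condition that replaces it.

**Informal statement of the result.** We normalise the weights and the derivatives of the loss to be of order one.

**Theorem 1 (Main result, informal).**

1. **(Fast dynamics, Propositions 1 and 2.)** The first phase can end at distance of order one from the unregularised limit for all $\lambda\ge e^{-c/\sqrt\eta}$. This exponent matches a general upper bound.
2. **(Slow dynamics below the threshold, Proposition 3.)** Near $\mathcal M$, the slow velocity equals the negative Riemannian gradient of the norm up to $O(\lambda/\eta^{3/2})$, in every dimension.
3. **(Slow dynamics above the threshold, Proposition 4.)** If $\eta^{3/2}\ll\lambda\ll\eta$, the possible slow dynamics on a given $\mathcal M$ are exactly the curves $v$ with $\|\dot v\|^2\le-\langle v,\dot v\rangle$.

**Link with the grokking phenomenon.** In the third regime the data are fitted quickly and stay fitted, so the training loss looks as the limit theory predicts. Yet the manifold no longer determines where the weights go. Section 5 gives a quartic least-squares problem that groks for very small $\lambda$, but never groks when $\eta^{3/2}\le\lambda\ll1$.

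## 2 Related work

**Grokking and weight decay.** Liu et al. (2023) attributed grokking to a slow decrease of the norm, and Lyu et al. (2024) proved a transition of this kind for homogeneous models. The closest works to ours are BPD and Musat (2025). Both treat a fixed loss as $\lambda\to0$, with constants that depend on the loss in an unspecified way. Explicit results at fixed $\lambda$ are known for linear models (Xu et al., 2026; Kim, 2026a). Kim (2026b) derives an exact equation for the function computed by a nonlinear network and studies the effect of the slow flow on it.

**Drift on a manifold of minimisers.** The reduction to $\mathcal M$ belongs to singular perturbation theory (Fenichel, 1979; Katzenberger, 1991; Li et al., 2022). We know of no earlier result that gives its sharp range of validity in terms of $\eta$. For degenerate constraints, it is known that penalty methods can approach points that are not KKT points (Andreani et al., 2016). Our examples control the whole trajectory and include non-degenerate losses.

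**Techniques we borrow.** Bounding derivatives of a function through its non-negativity goes back to Glaeser (1963) and Fefferman and Phong (1978). Our estimate on the nearest-point projection follows Federer (1959). The theory of wiggly energies shows that small oscillations of a potential can change its gradient flow (Abeyaratne et al., 1996; Menon, 2002), and the averaging in Proposition 4(ii) is their basic example. What we add is that such a potential can be hidden in a smooth Morse–Bott loss precisely from the scale $\lambda\approx\eta^{3/2}$ upwards. Lemma 3 uses a corrugation in the manner of Nash (1954). Proposition 2 exploits delayed loss of stability (Neishtadt, 1987).

## 3 Setting and preliminaries

Let $B_r$ be the open ball of radius $r$ around the origin and let $\ell(w)=\|w\|^2/2$. We write $w^\lambda$ for the gradient flow of $F_\lambda=F+\lambda\ell$ from $w_0$. The unregularised flow is $w^{\rm GF}$, and $\Phi(w_0)$ is its limit. The *slow trajectory* is $\tilde w^\lambda(t)=w^\lambda(t/\lambda)$.

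Let $\mathcal M$ be a smooth submanifold that is closed in $\mathbb R^d$, and let $0<\eta\le1$.

**Definition.** A function $F:B_4\to[0,\infty)$ belongs to $\mathcal F(\mathcal M,\eta)$ if:

- it is $\mathcal C^3$, with a $1$-Lipschitz third derivative in operator norm;
- its zero set is $\mathcal M\cap B_4$;
- at each zero $m$, the kernel of $\nabla^2F(m)$ is $T_m\mathcal M$ and the other eigenvalues lie in $[\eta,1]$.

These are the regularity and Morse–Bott assumptions of BPD for an interpolating model, with explicit constants. Two ratios will matter:
$$\omega=\lambda/\eta,\qquad \varepsilon=\lambda/\eta^{3/2}.$$

The normalisation is a choice of units. Suppose the weights have size $R$, and $L$ bounds both the Lipschitz constant of $D^3F$ and $\|\nabla^2F\|/R^2$. Passing to $F(R\,\cdot)/(LR^4)$ gives $\varepsilon=\lambda R\sqrt L/\eta^{3/2}$ in the original units.

A lower bound would say little if the weights could simply leave $\mathcal M$. We therefore fix $r_0>0$ such that the projection $\pi$ onto $\mathcal M$ is smooth at all points of $B_5$ within distance $2r_0$ of $\mathcal M$, and set $U=\{w\in B_4:\operatorname{dist}(w,\mathcal M)<r_0\}$. The subclass $\mathcal F_{\rm PL}(\mathcal M,\eta)$ consists of the losses that also satisfy the Polyak–Łojasiewicz inequality $\|\nabla F\|^2\ge\eta F$ on $U$.

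**Riemannian gradient flow on $\mathcal M$.** Let $P_m$ be the orthogonal projection onto $T_m\mathcal M$, and put
$$g(m)=P_mm=\operatorname{grad}_{\mathcal M}\ell(m),\qquad b(m)=-(I-P_m)m .$$
Thus $-g$ and $b$ are the tangential and normal parts of the weight decay force. BPD's Proposition 2 says that $\tilde w^\lambda$ tends to the solution of $\dot w^\circ=-g(w^\circ)$ started at $\Phi(w_0)$.

## 4 Two-timescale dynamics at fixed weight decay

### 4.1 Fast dynamics

BPD compare the two flows through a factor that grows exponentially with time. Non-negativity of the loss lets us replace it by a constant.

**Proposition 1.** *Let $F\in\mathcal F(\mathcal M,\eta)$ and $F(w_0)\le1$. Suppose that $w^{\rm GF}$ stays in $B_1$ and that $F(w^{\rm GF}(t))\le F(w_0)e^{-\eta t}$. Then*
$$\|w^\lambda(t)-w^{\rm GF}(t)\|\le3\lambda t\,\exp\big(6\sqrt{F(w_0)}/\eta\big)$$
*whenever the right-hand side is at most $c/(1+t)$, where $c>0$ is an absolute constant.*

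The exponential cannot be removed, even for one data point and two parameters. Write $w=(x,1-z)$ and consider
$$F(w)=\tfrac12f^2,\qquad f=\sqrt\eta\,(x+1)+\tfrac12xz^2. \tag{1}$$
Since $\partial_xf\ge\sqrt\eta$, we have $\|\nabla F\|^2\ge2\eta F$ everywhere. There are no saddle points, and both assumptions of BPD hold.

**Proposition 2.** *For the loss (1) with $\eta$ small enough, every initialisation with $(x,z)\in[2,3]\times[0,1]$ and every $\lambda\in[e^{-1/(10\sqrt\eta)},1]$ satisfy*
$$\inf_{t\ge0}\|w^\lambda(t)-\Phi(w_0)\|\ge0.4 .$$

If the initial $z$ is at most $\eta^{1/4}$, then $F(w_0)\asymp\eta$. After a rescaling independent of $\eta$, the exponent in Proposition 1 is then of order $\eta^{-1/2}$, so the two results match.

### 4.2 Slow dynamics

Wherever the first phase ends, we can ask which law the weights obey next. Weight decay holds them at distance about $\omega$ from $\mathcal M$, and there the loss exerts a tangential force of its own. A bounded third derivative makes this force $O(\omega^2)$, which is negligible against $\lambda$ when $\lambda\ll\eta^2$. Non-negativity improves this estimate by a factor $\sqrt\eta$.

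**Lemma 1.** *Let $F\in\mathcal F(\mathcal M,\eta)$ and $w\in B_2$ with $\operatorname{dist}(w,\mathcal M)<\sqrt\eta/10$. Then $w$ has a unique nearest point $m=\pi(w)$ in $\mathcal M$, and $y=w-m$ satisfies*
$$\eta\|y\|^2\le4F(w),\qquad\|\nabla F(w)\|^2\ge\frac\eta4F(w),\qquad\|P_m\nabla F(w)\|\le\frac{28F(w)}{\sqrt\eta}.$$
*Moreover $D\pi(w)=(I-S)^{-1}P_m$, where $S$ is a symmetric operator on $T_m\mathcal M$ with $\|S\|\le6\|y\|/\sqrt\eta$.*

**Proposition 3.** *There are absolute constants $c,C>0$ with the following property. Let $F\in\mathcal F(\mathcal M,\eta)$ and $\varepsilon\le c$. Let $w_0\in B_1$ satisfy $\operatorname{dist}(w_0,\mathcal M)\le c\sqrt\eta$ and $F(w_0)\le c\eta^2$. Then Lemma 1 applies to $w^\lambda(t)$ for all $t\ge0$, and with $m=\pi(w^\lambda)$,*
$$F(w^\lambda(t))\le F(w_0)e^{-\eta t/8}+\frac{16\lambda^2}\eta, \tag{2}$$
$$\|\dot m+\lambda g(m)\|\le C\lambda\varepsilon+\frac{CF(w_0)}{\sqrt\eta}e^{-\eta t/8}. \tag{3}$$

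The constants depend neither on the dimension nor on $\mathcal M$. For $w_0\in\mathcal M\cap B_1$ we have $\|y\|\le8\omega\le8\varepsilon$, and Grönwall's inequality gives
$$\|\tilde w^\lambda(t)-w^\circ(t)\|\le C\varepsilon\,e^{C_{\mathcal M}t}. \tag{4}$$
Here $C_{\mathcal M}$ depends only on the Lipschitz constant of $g$ on $\mathcal M\cap B_3$.

We now show that the threshold is exact. Fix $T>0$ and sequences $\lambda_n,\eta_n$, with ratios $\omega_n,\varepsilon_n$. Consider curves $v:[0,T]\to\mathcal M\cap B_1$.

- We call $v$ a **slow limit** if, for large $n$, there are losses $F_n\in\mathcal F_{\rm PL}(\mathcal M,\eta_n)$ whose slow trajectories, started at $v(0)$, converge uniformly to $v$.
- We call $v$ **dissipative** if it is absolutely continuous and $\|\dot v\|^2\le-\langle v,\dot v\rangle$ almost everywhere.

**Proposition 4.** *Assume that $\dim\mathcal M\ge2$, that $b$ does not vanish on $\mathcal M$, and that $\omega_n\to0$.*

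*(i) If $\varepsilon_n\to0$, every slow limit is a Riemannian flow line $w^\circ$.*

*(ii) If $\liminf\varepsilon_n>0$, there is $\alpha\in(0,1)$ such that $t\mapsto w^\circ(\alpha t)$ is a slow limit for every Riemannian flow line started in $B_1$.*

*(iii) If $\varepsilon_n\to\infty$, a curve is a slow limit if and only if it is dissipative.*

The condition on $b$ holds for the interpolation manifold of any homogeneous model with a non-zero label. Indeed, the gradient of the corresponding prediction is normal to $\mathcal M$, and by Euler's identity it is not orthogonal to $w$.

Dissipativity says that $\dot v$ lies in the ball with diameter $[0,-g(v)]$. The Riemannian flow selects one point of this ball. Above the threshold the whole ball is available, including every descent direction and standing still.

**Sketch of proof.** We start from the ideal loss $\frac\eta2\operatorname{dist}(w,\mathcal M)^2$, for which the weights travel at distance of order $\omega$ from $\mathcal M$. At that distance we add a perturbation of height $\lambda\omega$ and width $\omega$. Its gradient is of order $\lambda$, enough to compete with weight decay. Its fourth derivative is of order $\lambda/\omega^3=\varepsilon^{-2}$, so it is admissible when $\varepsilon$ is large. We shape it into a thin wall around a prescribed path, which the weights must then follow. Small zigzags of the path produce any slower speed. The full proof is in Appendix A.4.

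These losses coincide with the ideal loss on a neighbourhood of $\mathcal M$. Hence no correction built from derivatives of $F$ on $\mathcal M$, of any order, can extend the theory past the threshold.

## 5 Examples

The losses of Proposition 4 depend on $\lambda$ and on the starting point. The next two examples are polynomial, do not depend on $\lambda$, and work for open sets of initialisations.

**A two-layer residual network.** Let $a_i=1+w_i$ and $F=\frac12(a_1a_2-\nu)^2$, with a small label $\nu>0$. From $a_1,a_2<0$, the unregularised flow reaches the negative branch $\mathcal M$ of the hyperbola, on which $\eta=2\nu$. The Riemannian flow converges to the tip of this branch, a strict minimiser of the norm. By BPD's Proposition 4, the limit of $w^\lambda$ tends to that tip as $\lambda\to0$.

Subtracting the two stationarity equations of $F_\lambda$ gives $(a_1-a_2)(a_1a_2-\nu-\lambda)=0$. Off the diagonal, critical points therefore satisfy $a_1+a_2=1$. On the diagonal they solve $a^3-(\nu-\lambda)a-\lambda=0$, which has a negative root only if $27\lambda^2\le4(\nu-\lambda)^3$.

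Now let $\eta^{3/2}/\sqrt{54}\le\lambda\ll1$. Only the positive root remains. It satisfies $a^2>\nu+\lambda$, and
$$\tfrac{d}{dt}(a_1-a_2)=(a_1a_2-\nu-\lambda)(a_1-a_2),$$
so it attracts no trajectory from outside the diagonal. All such trajectories end on the line $a_1+a_2=1$, at distance at least $1/\sqrt2$ from $\mathcal M$. The exponent $3/2$ appears here as the classical one of a tilted double well.

**A flat interpolation manifold.** Curvature of $\mathcal M$ is not needed. Write $w=(x,1-z)\in\mathbb R^k\times\mathbb R$. Let $p:\mathbb R^k\to\mathbb R^j$ be a polynomial map whose differential is onto at every point of $\Gamma=p^{-1}(0)$ with $\|x\|\le2$. For $\eta\ge0$, set
$$F(w)=\tfrac12z^2\big(\eta+K^2\|p(x)\|^2\big)+\tfrac14z^4. \tag{5}$$
The critical set is the hyperplane $\mathcal M=\{z=0\}$, as in linear regression with one sample. Also $\|\nabla F\|^2\ge2\eta F$ everywhere, so both assumptions of BPD hold when $\eta>0$.

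**Proposition 5.** *Let $K$ be large enough in terms of $p$, and let $w_0$ satisfy $\|x\|<1$ and $K\|p(x)\|<z<1$. There are $\lambda_0,C>0$, independent of $\eta$, such that the following holds for every positive $\lambda\in[\eta^{3/2},\lambda_0]$. At all slow times $t\ge\lambda^{1/3}$, the projection $\bar x$ of $x$ onto $\Gamma$ satisfies*
$$|z|+\|x-\bar x\|+\|\dot{\bar x}+\operatorname{grad}_\Gamma\ell(\bar x)\|\le C\lambda^{1/3}.$$

The weights thus minimise the norm on $\Gamma$, which we are free to choose, instead of on $\mathcal M$.

Take $p(x)=x-x^\star$ with $0<\|x^\star\|<1$, so that (5) is a quartic least-squares loss. Let the minimum-norm interpolator be the ground truth, with test loss $\|x\|^2$. For fixed $\eta>0$ and $\lambda\to0$ the model groks, by BPD's results. For $\eta^{3/2}\le\lambda\le\lambda_0$, its test loss stays within $O(\lambda^{1/3})$ of $\|x^\star\|^2$ forever. When $\eta$ is small, this range contains values with $\lambda\ll\eta$. These also meet the guideline $\lambda\ll\|\nabla F(w_0)\|/\|\Phi(w_0)\|$ of BPD's Appendix E.

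Taking $\eta=0$ shows that the Morse–Bott assumption cannot be dropped from BPD's Propositions 2 and 3, even when the critical set is a hyperplane of global minimisers.

## 6 Conclusion

The two-phase description of grokking involves three scales. The timescales separate at $\lambda\approx\eta$. The Riemannian law becomes valid at $\lambda\approx\eta^{3/2}$, and between these two scales only the energy inequality survives. The predicted starting point of the second phase may need an exponentially small $\lambda$.

These are worst-case statements. Particular models, such as linear regression, obey the Riemannian law in a wider range. We have not determined the threshold for wide networks on random data.

# Appendix

## A Main proofs

### A.1 Proof of Proposition 1

Let $w\in B_1$ with $F(w)\le1$, let $v$ be a unit vector and let $0<h\le1$. Taylor's formula gives
$$0\le F(w+hv)+F(w-hv)\le2F(w)+h^2\langle\nabla^2F(w)v,v\rangle+h^4/12 .$$
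Take $h=F(w)^{1/4}$, or let $h\to0$ if $F(w)=0$. We obtain $\nabla^2F(w)\succeq-3\sqrt{F(w)}\,I$.

The hypotheses imply that $\mathcal M$ meets $\overline{B_1}$. By (8) below and the Lipschitz assumption, $D^3F$ is then bounded on $B_2$ by an absolute constant. So while $\Delta=\|w^\lambda-w^{\rm GF}\|$ is at most $1$, we have almost everywhere
$$\dot\Delta\le\big(3\sqrt{F(w^{\rm GF})}+C\Delta\big)\Delta+\lambda .$$
The integral of $3\sqrt{F(w^{\rm GF})}$ is at most $6\sqrt{F(w_0)}/\eta$.

Fix $t$ as in the statement, with $c\le\min(1,1/C)$. As long as $s\le t$ and $\Delta\le c/(1+t)$ on $[0,s]$, Grönwall's inequality gives
$$\Delta(s)\le\lambda s\exp\big(1+6\sqrt{F(w_0)}/\eta\big).$$
Since $e<3$, this is strictly below $c/(1+t)$. The bound therefore extends to $s=t$. ∎

### A.2 Proof of Proposition 2

Put $\sigma=\sqrt\eta$. The flow is
$$\dot x=-f\,(\sigma+z^2/2)-\lambda x,\qquad\dot z=-fxz+\lambda(1-z).$$
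For $z>0$, define $J=\sigma\log z+z^2/4-x^2/2$. The terms containing $f$ cancel in its derivative:
$$\dot J=\lambda\big[(\sigma/z+z/2)(1-z)+x^2\big]. \tag{6}$$

*The unregularised flow.* It converges to a zero of $f$, by the Polyak–Łojasiewicz inequality. Every zero has $x\in[-1,0)$ and $x+1\le z^2/(2\sigma)$. If $z$ starts at $0$, it stays there. Otherwise $J$ is conserved and at most $-7/4$, so the limit has $0<z\le e^{-5/(4\sigma)}$. In both cases the limit has $x\le-0.9$ for small $\sigma$.

*The regularised flow.* It suffices to show that $x>-1/2$ at all times. Note that $z>0$ for $t>0$. We may assume that $x$ reaches $0$, at a first time $t_0$.

Before $t_0$ we have $x\le3$, $z\le1$ and $0<f\le2$. Hence $|\dot x|\le5$ and $\dot z\ge\lambda-7z$. It follows that $t_0\ge2/5$ and $z(t_0)\ge\lambda/8$, so
$$J(t_0)\ge-1/10-\sigma\log8 .$$
After $t_0$ we have $x\le0$, because $\dot x<0$ whenever $x=0$.

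Suppose that $x$ first reaches $-1/2$ at time $t_1$. On $[t_0,t_1]$, the inequality $J<0$ forces $z<1$, and then $\dot J\ge0$ by (6). Thus $J(t_1)\ge-1/10-\sigma\log8$.

On the other hand, $\dot x(t_1)\le0$ forces $f>0$ at $t_1$, that is, $z^2<2\sigma$. So $J(t_1)\le\sigma/2-1/8$, a contradiction for small $\sigma$. ∎

### A.3 Proof of Proposition 3

We work on the maximal initial time interval on which Lemma 1 applies. There,
$$\tfrac d{dt}F=-\|\nabla F\|^2-\lambda\langle w,\nabla F\rangle\le-\tfrac12\|\nabla F\|^2+2\lambda^2\le-\tfrac\eta8F+2\lambda^2,$$
which gives (2). Since $P_mw=g(m)$, we also have
$$\dot m=-(I-S)^{-1}\big(\lambda g(m)+P_m\nabla F\big),\qquad\|S\|\le0.6 .$$
By Lemma 1,
$$\|\dot m+\lambda g(m)\|\le C(\lambda\|y\|+F)/\sqrt\eta .$$
Moreover $\lambda\|y\|\le2\lambda\sqrt{F/\eta}\le F+\lambda^2/\eta$. Together with (2), this proves (3).

It remains to show that the interval is infinite. First, (2) gives $\|y\|^2\le4(c+16c^2)\eta$, which is below $\eta/200$ for small $c$.

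Next, let $t_1=16\log(1/\varepsilon)/\eta$. Up to $t_1$, (3) shows that $m$ moves by at most $C(\varepsilon\log(1/\varepsilon)+c)$. So $\|w^\lambda\|\le3/2$ up to that time, for small $c$. At $t_1$, (2) gives $F\le17\lambda^2/\eta$. Since $F_\lambda$ is non-increasing, at all later times
$$\|w^\lambda\|^2\le9/4+34\lambda/\eta\le3 .$$
The trajectory therefore never reaches the boundary of the region where Lemma 1 applies. ∎

### A.4 Proof of Proposition 4

From here on, dots denote derivatives in slow time unless stated otherwise. We use two lemmas, proved in Appendix B. The first hides a potential $V$ inside the loss.

**Lemma 2.** *Assume that $b$ does not vanish on $\mathcal M$. There are $\theta\in(0,1]$ and $C_0$, depending only on $\mathcal M$ and $U$, with the following property. Let $V:\mathcal M\to[0,\theta\omega]$ be smooth, with derivatives of each order $j=0,\dots,4$ bounded by $A\omega^{1-j}$ on $\mathcal M\cap B_5$. Suppose that $\omega$ is small enough in terms of $\mathcal M$, $U$ and $A$, and that*
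$$C_0(\eta+A/\varepsilon^2)\le1 .$$
*Then there is $F\in\mathcal F_{\rm PL}(\mathcal M,\eta)$, equal to $\frac\eta2\operatorname{dist}(\cdot,\mathcal M)^2$ near $\mathcal M$, for which every slow trajectory started in $\mathcal M\cap B_1$ stays in $B_1$ and within $2\omega$ of $\mathcal M$. Its projection satisfies*
$$\dot m=-g(m)-\kappa(t)\operatorname{grad}_{\mathcal M}V(m)+O(\omega), \tag{7}$$
*where $0\le\kappa\le1$, and $\kappa(t)=1$ for $t\ge\omega$. The implied constant depends only on $\mathcal M$, $U$ and $A$.*

Let $\gamma:I\to\mathcal M$ be a smooth path on a compact interval, parametrised so that $\ell(\gamma(s))=s$. Then $\langle\gamma,\gamma'\rangle=1$, so $\gamma$ is an embedding. A **guided motion** is a curve $\gamma(s(t))$, $t\in[0,T]$, where $s(t)$ stays in the interior of $I$ and
$$\dot s=-1/\|\gamma'(s)\|^2 .$$

**Lemma 3.** *If $\dim\mathcal M\ge2$, every dissipative curve with $g(v(0))\ne0$ is a uniform limit of guided motions started at $v(0)$.*

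**Part (i)** follows from (4). In parts (ii) and (iii) we have $\eta_n=(\omega_n/\varepsilon_n)^2\to0$. We drop the index $n$.

**Part (ii).** Take $V=\vartheta\omega(1+\cos(\ell/\omega))$ with $0<\vartheta\le\theta/2$. Then $A=O(\vartheta)$, so Lemma 2 applies for large $n$ if $\vartheta$ is a small enough constant. For $t\ge\omega$,
$$\dot m=-\big(1-\vartheta\sin(\ell(m)/\omega)\big)g(m)+O(\omega).$$
Define a new time $\tau$ by $\tau(0)=0$ and $\dot\tau=1-\vartheta\sin(\ell(m)/\omega)$. Grönwall's inequality gives $m=w^\circ(\tau)+O(\omega)$. This settles the case where $w^\circ$ is constant.

Otherwise $G(\tau)=\|g(w^\circ(\tau))\|^2$ is smooth and positive, and $d\ell(m)/d\tau=-G+O(\omega)$ for $t\ge\omega$. Put $\alpha=\sqrt{1-\vartheta^2}$. The periodic function
$$h(u)=(1-\vartheta\sin u)^{-1}-\alpha^{-1}$$
has mean zero, so it has a bounded primitive $\hat h$. Hence
$$t-\frac\tau\alpha=\int h(\ell/\omega)\,d\tau=-\omega\int\frac1G\,\frac{d}{d\tau}\hat h(\ell/\omega)\,d\tau+O(\omega)=O(\omega),$$
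after an integration by parts. The slow trajectories converge to $w^\circ(\alpha t)$.

**Part (iii): slow limits are dissipative.** The approximating trajectories lie in $U\cap B_1$ for large $n$. In the original time, $\frac d{dt}F\le-\eta F/2+\lambda^2/2$. Since $F$ starts at zero, $F/\lambda\le\omega\to0$ uniformly.

In slow time,
$$\tfrac d{dt}(\ell+F/\lambda)=-\|\dot{\tilde w}^\lambda\|^2 .$$
By weak lower semicontinuity of the $L^2$ norm, the limit $v$ lies in $H^1$, and for all $s<t$,
$$\int_s^t\|\dot v\|^2\le\ell(v(s))-\ell(v(t)).$$
Differentiating shows that $v$ is dissipative.

**Part (iii): dissipative curves are slow limits.** A dissipative curve satisfies $\|\dot v\|\le\|g(v)\|$. If $g(v(0))=0$, it is therefore constant by Grönwall's inequality, and Lemma 2 with $V=0$ realises it. Otherwise, by Lemma 3 and a diagonal argument, it suffices to realise a guided motion.

Let $\rho(m)$ be the Euclidean distance from $m$ to $\gamma(I)$. Choose two smooth functions with values in $[0,1]$:

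- $\zeta$ is supported in the interior of $I$ and equals $1$ on a neighbourhood of $s([0,T])$;
- $\psi$ equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$, and $\psi'(7/2)=3/\theta$.

Define the wall by
$$V(m)=\theta\omega\,\psi(\rho(m)/\omega)\,\zeta(\ell(m)).$$
Suppose that $3\omega\le\rho(m)\le4\omega$ and $\ell(m)\in\operatorname{supp}\zeta$. For small $\omega$, the nearest point of the arc is unique and is not an endpoint. So $\rho$ is smooth at $m$, with $j$-th derivatives $O(\omega^{1-j})$. Thus $A$ can be chosen independently of $n$. Since $\varepsilon\to\infty$, Lemma 2 applies for large $n$.

We argue for as long as $\ell(m)$ stays in the neighbourhood where $\zeta=1$. While $\rho\le3\omega$, (7) gives $\|\dot m\|\le2$. Hence $\rho\le2\omega$ up to time $\omega$.

Let $\gamma(\bar s)$ be the point of the arc nearest to $m$. The unit vector $\nabla\rho=(m-\gamma(\bar s))/\rho$ is the direction of a chord of $\mathcal M$. So $P_m\nabla\rho=\nabla\rho+O(\omega)$ when $0<\rho\le4\omega$. If $t\ge\omega$ and $\rho=7\omega/2$, then (7) gives
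$$\dot\rho\le1-3+O(\omega)<0 .$$
The trajectory therefore keeps $\rho\le7\omega/2$.

Differentiating $\langle m-\gamma(\bar s),\gamma'(\bar s)\rangle=0$ yields
$$\langle\dot m,\gamma'(\bar s)\rangle=\big(\|\gamma'(\bar s)\|^2+O(\omega)\big)\dot{\bar s}.$$
Since $\nabla\rho\perp\gamma'(\bar s)$, we have $\langle\operatorname{grad}_{\mathcal M}V,\gamma'(\bar s)\rangle=O(\omega)$. Also $\langle g(m),\gamma'(\bar s)\rangle=1+O(\omega)$. Thus
$$\dot{\bar s}=-1/\|\gamma'(\bar s)\|^2+O(\omega),$$
and $\bar s(t)=s(t)+O(\omega)$ by Grönwall's inequality. As $\ell(m)=\bar s+O(\omega)$, the argument continues up to time $T$. The slow trajectory is within $O(\omega)$ of the guided motion. ∎

## B Auxiliary proofs

### B.1 Proof of Lemma 1

Fix $m\in\mathcal M\cap B_3$. Put $H=\nabla^2F(m)$, $Q=D^3F(m)$ and $|v|_H=\langle Hv,v\rangle^{1/2}\le\|v\|$.

*The third derivative.* For a unit vector $v$ and $|h|\le1$,
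$$0\le F(m+hv)\le\tfrac{h^2}2|v|_H^2+\tfrac{h^3}6Q[v,v,v]+\tfrac{h^4}{24}.$$
Take $h=\pm|v|_H$, or let $h\to0^\pm$ if $|v|_H=0$. By homogeneity, $|Q[v,v,v]|\le4|v|_H\|v\|^2$ for all $v$.

Now apply the polarisation formula, which has eight terms of weight $1/48$, to three unit vectors, and rescale. This gives
$$|Q[u,v,z]|\le6\big(|u|_H\|v\|\|z\|+\|u\||v|_H\|z\|+\|u\|\|v\||z|_H\big). \tag{8}$$

*The three inequalities.* Let $y$ be normal at $m$ with $\|y\|<\sqrt\eta/10$. Then $|y|_H\ge\sqrt\eta\|y\|$ and $\|y\|^2\le|y|_H/10$. Taylor's formula gives
$$\tfrac14|y|_H^2\le F(m+y)\le|y|_H^2,\qquad\langle\nabla F(m+y),y\rangle\ge\tfrac12|y|_H^2 .$$
The last bound implies $\|\nabla F\|\ge\sqrt\eta|y|_H/2$. The first two inequalities of the lemma follow.

A unit tangent vector $v$ has $Hv=0$. So (8) gives
$$|\langle\nabla F(m+y),v\rangle|\le\tfrac12|Q[y,y,v]|+\tfrac16\|y\|^3\le7|y|_H\|y\|\le28F(m+y)/\sqrt\eta .$$

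*The projection.* Suppose that $w=m+y=m'+y'$ for two nearest points, and put $v=m'-m$. Since $F(m')=0$,
$$\tfrac12|v|_H^2\le\tfrac23|v|_H\|v\|^2+\tfrac1{24}\|v\|^4 ,$$
so $|v|_H\le2\|v\|^2$. Hence $|\langle v,y\rangle|\le|v|_H\|y\|/\sqrt\eta\le\|v\|^2/5$. By symmetry the same bound holds for $y'$. As $\|v\|^2=\langle v,y-y'\rangle$, we get $v=0$.

Let $\mathrm{II}$ be the second fundamental form of $\mathcal M$. Differentiating $\nabla F=0$ twice along $\mathcal M$ gives $H\,\mathrm{II}(u,v)=-Q[u,v,\cdot]$. Pairing with $\mathrm{II}(u,v)$ and using (8), we find $|\mathrm{II}(u,v)|_H\le6\|u\|\|v\|$.

The operator defined by $\langle Su,v\rangle=\langle y,\mathrm{II}(u,v)\rangle$ thus has norm at most $6\|y\|/\sqrt\eta<1$. The inverse function theorem, applied to $(m,y)\mapsto m+y$ on the normal bundle, gives $D\pi=(I-S)^{-1}P_m$. ∎

### B.2 Proof of Lemma 2

Let $Y$ be a fixed smooth function on $\overline{B_4}$ that equals $\operatorname{dist}(\cdot,\mathcal M)^2$ on $U$ and is at least $r_0^2$ on $B_4\setminus U$. Let $\beta\in(0,1]$ be a lower bound for $\|b\|$ on $\mathcal M\cap\overline{B_2}$. Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in $(0,\infty)$ and equal to $1$ on $[\beta^4/16,4]$. Set
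$$F=\tfrac\eta2Y+\lambda\,\chi(Y/\omega^2)\,V\circ\pi .$$
For small $\omega$, the second term vanishes outside $U$. It also vanishes near $\mathcal M$.

*Membership of the class.* The zero set and the Hessian on $\mathcal M$ are those of $\eta Y/2$. On the support of the second term $\|\nabla Y\|=O(\omega)$, so the $j$-th derivatives of $\chi(Y/\omega^2)$ are $O(\omega^{-j})$. By the Leibniz rule,
$$\|D^4F\|\le C_0(\eta+A\lambda\omega^{-3})=C_0(\eta+A/\varepsilon^2)\le1 .$$

At $w=m+y\in U$,
$$\nabla F/\lambda=(1+a)\,y/\omega+\chi\,\nabla(V\circ\pi),\qquad a=2\chi'V/\omega,$$
where $\chi$ and $\chi'$ are evaluated at $Y/\omega^2$. The last term is tangent to $\mathcal M$ at $m$.

Choose $\theta$, depending only on $\chi$, so that $|a|\le0.1$ and $F\le1.1\,\eta Y/2$. This is possible because $V\le\theta\omega$, $\lambda\omega=\eta\omega^2$, and $Y/\omega^2$ is bounded below on the support of $\chi$. Then $\|\nabla F\|^2\ge0.81\,\eta^2Y\ge\eta F$ on $U$.

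*The dynamics.* The trajectory starts with $F=0$, so monotonicity of $F_\lambda$ keeps it in $B_1$. From $\frac d{dt}\|y\|^2=2\langle y,\dot w\rangle$ we get
$$\tfrac d{dt}\|y\|\le1-0.9\|y\|/\omega .$$
Thus $\|y\|\le2\omega$, the velocity is bounded, and $D\pi=P_m+O(\omega)$. This gives (7) with $\kappa=\chi(Y/\omega^2)$.

It remains to prove that $\kappa=1$ for $t\ge\omega$. Put $u=\langle y,b(m)\rangle=-\langle y,m\rangle$. We have $y\perp\dot m$ and
$$\dot y=(I-P_m)\dot w+O(\omega)=b-(1+a)y/\omega+O(\omega).$$
Therefore
$$\dot u=\|b\|^2-(1+a)u/\omega+O(\omega).$$
Since $u(0)=0$, for small $\omega$ we get $u\ge0$ and $\dot u\ge0.9\beta^2-1.1u/\omega$. Hence $u\ge\beta^2\omega/2$ for $t\ge\omega$. As $\|b\|\le2$, it follows that $Y/\omega^2\in[\beta^4/16,4]$ at these times. ∎

### B.3 Proof of Lemma 3

Along a dissipative curve, $\|\dot v\|\le\|g(v)\|$. Since $g$ is Lipschitz on bounded sets, $g(v(t))$ never vanishes.

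*Smoothing.* Dissipativity is equivalent to $\|\dot v+g(v)/2\|\le\|g(v)\|/2$. Hence
$$\dot v=-\tfrac12\big(g(v)+\|g(v)\|P_v\xi(t)\big)$$
for a measurable function $\xi$ with $\|\xi\|\le1$. Replace $\xi$ by an $L^1$-close smooth function of norm strictly below $1$, and solve this equation from $v(0)$. By Grönwall's inequality, the solution is uniformly close to $v$.

We may therefore assume that $v$ is smooth on a neighbourhood of $[0,T]$ and that $\|\dot v\|^2<-\frac d{dt}\ell(v)$. Parametrise it by $s=\ell(v)$ to obtain a path $\gamma$, and let $q(s)=|dt/ds|$. The strict inequality becomes $\|\gamma'\|^2<q$.

*Corrugation.* Near $\gamma$, the level sets of $\ell$ in $\mathcal M$ are manifolds of dimension at least one. Choose a smooth unit vector $e(s)$ tangent to the level set at $\gamma(s)$. Let $h\mapsto\Xi(s,h)$ be the geodesic of that level set with initial velocity $e(s)$. With $s_0=\ell(v(0))$, set
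$$\gamma_N(s)=\Xi\big(s,\,N^{-1}a(s)\sin N(s-s_0)\big),\qquad a=\sqrt{2(q-\|\gamma'\|^2)} .$$
Then $\ell(\gamma_N(s))=s$, $\gamma_N(s_0)=v(0)$, and $\gamma_N\to\gamma$ uniformly. Moreover
$$\gamma_N'=\gamma'+a\cos N(s-s_0)\,e+O(1/N).$$
The guided motion along $\gamma_N$ reaches the level $s$ at time
$$\int_s^{s_0}\|\gamma_N'\|^2\ \longrightarrow\ \int_s^{s_0}\big(\|\gamma'\|^2+a^2/2\big)=\int_s^{s_0}q ,$$
uniformly in $s$. The limit is the time at which $v$ reaches that level, and it is strictly monotone in $s$. The inverse functions therefore converge uniformly on $[0,T]$, and so do the guided motions. ∎

## C Applications: proof of Proposition 5

Put $\delta=\lambda^{1/3}$, so that $\eta\le\delta^2$, and let $q=Dp(x)^\top p(x)$. In slow time,
$$\dot x=-x-K^2z^2q/\lambda,\qquad\dot z=1-z-z(\eta+K^2\|p\|^2+z^2)/\lambda .$$
By compactness, there are $r,\mu,\Lambda>0$ such that $\|Dp\|\le\Lambda$ and $\|q\|\ge\mu\|p\|$ whenever $\|x\|\le2$ and $\|p\|\le r$. In that region, almost everywhere,
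$$\tfrac d{dt}\|p\|\le2\Lambda-\mu K^2z^2\|q\|/\lambda. \tag{9}$$
Choose $K\ge\max(1/r,8/\mu)$ with $\mu^2K^2-16\Lambda K>6$.

*An invariant cone.* For small $\lambda$, the trajectory starts in the set
$$\{\delta/2\le z\le1,\ K\|p\|\le z\}.$$
It stays there as long as $\|x\|\le2$, as we check on each face.

- At $z=1$, we have $\dot z<0$.
- At $z=\delta/2$, we have $\dot z\ge1/4-\delta/2>0$.
- At $K\|p\|=z$, we use $z^3\ge\lambda/8$ and $\eta\le4z^2$ to get
$$\tfrac d{dt}\log\|p\|\le(16\Lambda K-\mu^2K^2)z^2/\lambda<-6z^2/\lambda\le\tfrac d{dt}\log z .$$

When $z>\delta$ we have $\dot z\le1-z^3/\lambda\le-(z-\delta)^3/\lambda$. Hence $z\le\delta+\sqrt{\lambda/(2t)}$. For $t\ge\delta$, this gives $z\le2\delta$ and $F\le14\delta^4$.

*Boundedness.* Integrating (9) gives
$$\|x(t)-x(0)\|\le2t+(1/K+2\Lambda t)/\mu .$$
So $\|x\|\le5/4$ up to time $\delta$, for small $\lambda$. Afterwards, monotonicity of $F_\lambda$ gives $\|x\|^2\le25/16+32\delta\le9/4$. The cone is therefore invariant for all time.

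*Motion along $\Gamma$.* For $t\ge\delta$ we have $\|p\|\le2\delta/K$. Since $Dp$ is onto along $\Gamma$, it follows that $\|x-\bar x\|=O(\delta)$. Also $\dot x=O(1)$.

Let $\bar P$ be the projection onto $T_{\bar x}\Gamma$. Then
$$\bar Pq=\bar P\big(Dp(x)-Dp(\bar x)\big)^\top p=O(\delta^2),$$
while $K^2z^2/\lambda=O(1/\delta)$. We conclude that
$$\dot{\bar x}=\bar P\dot x+O(\delta)=-\bar P\bar x+O(\delta),$$
which is the claim. ∎
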